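# Depth Separation between Expectile and Mean Aggregation on Regular Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

One neighborhood expectile can classify a node better than one neighborhood mean. This does not settle whether expectiles help a deep network, because later layers can recover features that a mean has mixed together. We study the depth that this recovery costs on a regular tree with Markov labels, scalar features, and neighborhoods of size $d$. Our lower bounds cover every network, of any width and activation, that accesses the features only through a first mean aggregation, as the standard graph convolutional network does.

For fixed informative Potts mixing, features of bounded density and variance, and class expectiles separated by $\delta\in[d^{-1/2},(\log d)^{-2}]$, one expectile layer has error $O(1/(d\delta^2))$. We prove that the worst-case depth required by mean networks is $\Theta((\delta\log d)^{-1/2})$. Below this order they can be held at chance level, and above it they can attain error $O(1/d)$. When $\delta$ is of order $d^{-1/2}$, replacing one expectile layer thus costs $\Theta(d^{1/4}/\sqrt{\log d})$ mean layers in the worst case.

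We also consider distinct Gaussian classes whose variances are not all equal, under weak mixing as $d\to\infty$. For almost every mixing strength, coming within $\varepsilon$ of the optimal local cross-entropy requires $\Omega(1/\varepsilon)$ layers with mean aggregation, and only $O(\log(1/\varepsilon))$ layers if the first aggregation is an expectile.

**Keywords:** Graph Neural Networks; Expectile Aggregation; Depth Separation; Heterophily; Classification Risk

## 1 Introduction

A graph neural network (GNN) classifies a node by repeatedly summarizing the messages of its neighbors. In the graph convolutional network (GCN) of Kipf and Welling (2017), the first summary is an average of linearly transformed features. Every later computation uses only these averages. Zhu and Lan (2026) replace the average by an expectile (Newey and Powell, 1987), which responds to the shape of a distribution as well as to its location. They prove that one expectile can have lower classification risk than one mean, both under fixed heterophilic mixing and when the information carried by each neighbor vanishes.

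These results compare two summaries of a single neighborhood, whereas a practitioner chooses between two networks. The distinction matters. The feature of a node enters the average computed at each of its neighbors. Adding those averages returns the feature together with noise of comparable size, and further layers reduce the noise. A deep GCN can then apply any nonlinearity to the recovered features and aggregate again. An advantage over one mean might therefore disappear after a few more layers.

We ask how many layers are needed. To answer this, we extend the two neighborhood models of Zhu and Lan from one hop to a regular tree. We compare expectile aggregation with the best possible use of all mean aggregates in the receptive field.

Under fixed mixing, and for features of bounded density and variance, we determine the worst-case depth up to a constant factor. It can be as large as $d^{1/4}/\sqrt{\log d}$ on problems that one expectile layer solves with any prescribed accuracy. The hard feature distributions in this result depend on $d$. We therefore also study fixed Gaussian classes with unequal variances under weak mixing. There, for almost every mixing strength, changing only the first aggregation reduces exponentially the depth needed to approach the Bayes risk.

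### 1.1 Related works

Aggregators are usually compared through the multisets they distinguish or the functions they express uniformly over graphs (Xu et al., 2019; Corso et al., 2020; Rosenbluth et al., 2023). Statistical lower bounds for deep averaging networks are known for distinguishing graphons (Magner et al., 2019) and for regression with Lipschitz updates under heavy edge contamination (Laha et al., 2026). The closest results to ours are Theorems 3 and 4 of Zhu and Lan (2026), which concern one aggregation. Our bounds allow arbitrary computation after the first layer and quantify the depth at which the obstruction ends.

A second line of work studies contextual block models. Wei et al. (2022) show that the optimal one-hop rule generally transforms features nonlinearly before aggregating them. Wang et al. (2024) analyze repeated linear convolutions. Duranthon and Zdeborová (2025) predict by the replica method that linear GCNs need large depth to approach Bayes optimality. Baranwal (2026) proves that, below the Kesten–Stigum threshold, a classifier built from feature likelihood ratios saturates at depth $O(\log(1/\varepsilon))$. In our Gaussian model, no mean network approaches the Bayes cross-entropy at such a rate, while an expectile network does for almost every mixing strength.

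Our proofs use several established ideas. Gaussian noise hides high-frequency perturbations in deconvolution (Fan, 1991) and obstructs the estimation of nonsmooth functionals (Cai and Low, 2011). Averaging over a distant generation amplifies weak label information (Kesten and Stigum, 1966; Janson and Mossel, 2004). Alternating linear cancellation with denoising underlies approximate message passing (Donoho et al., 2009). The Gaussian limit of belief propagation at large degree is also standard (Sly, 2011).

### 1.2 Contributions

Theorem 1 gives matching lower and upper bounds on the worst-case depth that mean networks need to replace one expectile layer, under the fixed mixing model of Assumption 1. The lower bound concentrates the class differences near the kink of the expectile score and shows that mean aggregates hide them. The upper bound shows that no admissible feature distribution is harder by more than a constant factor.

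Theorem 2 treats the weak mixing model with the Gaussian classes of Assumption 2. Every mean network of depth $L$ has excess cross-entropy at least $c/L$. For almost every mixing strength, a network with one expectile layer attains excess at most $Ce^{-cL}$ in the large-degree limit.

Both theorems hold at every fixed level $\tau\ne\frac12$. They concern exact expectiles and attainable risks, and make no claim about training.

**Outline.** Section 2 defines the model and the networks. Section 3 states and discusses the two theorems. Section 4 concludes. The Supplementary Material contains all proofs.

## 2 Mean and Expectile Networks

### 2.1 Notation

Consider the infinite tree in which every node has $d-1\ge3$ neighbors. The closed neighborhood $\mathcal N(v)$ has $d$ elements. We classify a root $o$ and write $|v|$ for the distance from $o$ to $v$. Every node other than $o$ has $n=d-2$ children.

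The label $Y_o$ is uniform on $\{1,\dots,K\}$, where $K\ge2$. Given the label $y$ of its parent, each child independently receives label $b$ with probability $H_{yb}$. The matrix $H$ is symmetric and stochastic. Given all labels, the features $X_v\in\mathbb R$ are independent, and $X_v$ has law $G_{Y_v}$ with density $g_{Y_v}$. A neighbor of a class-$y$ node has feature law $F_y=\sum_bH_{yb}G_b$. We write $(Y,X)$ for the label and feature of a generic node.

### 2.2 Expectile Aggregation

For $\tau\in(0,1)$, define the score
$$\rho_\tau(z)=\tfrac12z+(\tau-\tfrac12)|z|.$$
The expectile $r_\tau(F)$ is the zero of $r\mapsto\int\rho_\tau(x-r)\,dF(x)$. The slopes of $\rho_\tau$ are $\tau$ and $1-\tau$, so
$$\min(\tau,1-\tau)\,|r-r_\tau(F)|\le\Big|\int\rho_\tau(x-r)\,dF(x)\Big|\le|r-r_\tau(F)|.\tag{1}$$
Let $\widehat r_{\tau,v}$ be the empirical expectile of the features in $\mathcal N(v)$. At $\tau=\frac12$ it equals $S_v/d$, where $S_v=\sum_{u\in\mathcal N(v)}X_u$.

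### 2.3 Networks of Depth $L$

Let $s_v$ denote the first aggregate at $v$. For mean aggregation, $s_v=S_v/d$; additional linear channels carry no further information. For expectile aggregation we use the two channels $X$ and $-X$ at a common level $\tau$. This is equivalent to taking $s_v=(\widehat r_{\tau,v},\widehat r_{1-\tau,v})$.

In either case, a basic architecture is
$$h_v^{(1)}=\phi_1(s_v),\qquad h_v^{(l)}=\phi_l\Big(\frac1d\sum_{u\in\mathcal N(v)}h_u^{(l-1)}\Big),\quad 2\le l\le L,\tag{2}$$
with logits $h_o^{(L)}$. All layers after the first use the mean.

## 3 Theoretical Analysis of Depth

### 3.1 Definitions and Assumptions

**Definition 1.** A *mean network of depth $L$* is any measurable predictor based on $(S_v)_{|v|\le L-1}$. An *expectile network of depth $L$* is any measurable predictor based on $(\widehat r_{\tau,v},\widehat r_{1-\tau,v})_{|v|\le L-1}$. Their smallest misclassification probabilities are $R_L^{\rm mean}(d)$ and $R_L^\tau(d)$. Their smallest expected cross-entropy losses are $\mathcal L_L^{\rm mean}(d)$ and $\mathcal L_L^\tau(d)$.

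The definition permits attention, residual connections, and arbitrary precision after the first aggregation. It excludes a nonlinear feature map before that aggregation, and it excludes a skip connection from the raw features. These exclusions are necessary, since the first supplies a nonlinear summary directly and the second does so at the cost of one layer.

The risks in Definition 1 are approached by ordinary networks.

**Proposition 1 (Realizability).** *For $L\ge3$, each risk in Definition 1 is the infimum of the corresponding risk over networks (2) in which every $\phi_l$ is a ReLU network with one hidden layer.*

The widths may depend on $d$, $L$, and the accuracy. For mean aggregation, these networks are standard ReLU GCNs with biases and a linear output head. The proof is in Section S1.

### 3.2 Fixed Neighborhood Information: A Sharp Depth Bound

**Assumption 1 (Fixed mixing).** The parameters $K$, $M\ge2$, $\tau\ne\frac12$, and $\lambda\in[-\frac1{K-1},1]\setminus\{0\}$ are fixed, and
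$$H=\lambda I+\frac{1-\lambda}{K}\mathbf 1\mathbf 1^\top .$$

Negative $\lambda$ gives the heterophilic profile of Zhu and Lan. Let $\mathcal G(\delta)$ be the set of feature families $(G_1,\dots,G_K)$ satisfying
$$\max_b\|g_b\|_\infty\le M,\qquad \operatorname{Var}(X)\le M,\qquad \min_{y\ne y'}|r_\tau(F_y)-r_\tau(F_{y'})|\ge\delta .$$

**Theorem 1 (Depth needed to replace one expectile layer).** *Under Assumption 1 there are constants $c,C,d_0>0$, depending only on $K,M,\tau,\lambda$, with the following properties. Let $d\ge d_0$ and $d^{-1/2}\le\delta\le(\log d)^{-2}$, and put*
$$L_*=(\delta\log d)^{-1/2}.$$

*(a) For every family in $\mathcal G(\delta)$, assigning $\widehat r_{\tau,o}$ to the nearest center $r_\tau(F_y)$ has error at most $C/(d\delta^2)$.*

*(b) For some family in $\mathcal G(\delta)$ and every $L\le cL_*$,*
$$R_L^{\rm mean}(d)\ge1-\frac1K-\frac1d .$$

*(c) For every family in $\mathcal G(\delta)$ and every $L\ge CL_*$, we have $R_L^{\rm mean}(d)\le C/d$.*

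The proof is in Section S2.

Take $\delta=t/\sqrt d$ with $t$ a large constant. One expectile layer then has error at most $C/t^2$. In the worst case, mean networks pass from chance level to vanishing error at a depth of order
$$\frac{d^{1/4}}{\sqrt{t\log d}}.$$
Thus no bounded number of additional layers replaces the expectile, whatever their width.

The exponent comes from three effects. For bounded densities, an expectile gap $\delta$ forces the class characteristic functions to differ at a frequency $\omega=O(\delta^{-1/2})$. With $L$ mean layers, a feature can be recovered up to noise of variance about $1/L$, which attenuates that difference by $e^{-\Theta(\omega^2/L)}$. Another $L$ layers amplify the surviving signal by $d^{\Theta(L)}$. Attenuation and amplification balance when $L^2\log d\asymp1/\delta$.

### 3.3 Weak Neighborhood Information: An Exponential Separation

We next fix the feature distributions and let the information in each edge vanish.

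**Assumption 2 (Weak mixing and Gaussian classes).** For a fixed symmetric matrix $B$ with $B\mathbf 1=0$,
$$H=\frac1K\Big(\mathbf 1\mathbf 1^\top+\frac B{\sqrt d}\Big).$$
The laws $G_b=N(\mu_b,\sigma_b^2)$ are fixed and pairwise distinct. The scales $\sigma_b>0$ are not all equal.

The mixing profile in the local model of Zhu and Lan is the case $B=-Kaa^\top$.

Let $\mathcal L_L^*(d)$ be the smallest cross-entropy attainable from all raw features within distance $L$ of the root. Section S3.1 shows that $\mathcal L_L^*=\lim_{d\to\infty}\mathcal L_L^*(d)$ exists. Its decreasing limit $\mathcal L_\infty^*$ is the optimal local risk.

**Theorem 2 (Depth needed to approach the Bayes risk).** *Under Assumption 2, fix $\tau\ne\frac12$. There are constants $c,C,d_0>0$, depending only on the model and $\tau$, such that the following hold for every $L\ge1$.*

*(a) If $d\ge\max(d_0,L^2)$, then*
$$\mathcal L_L^{\rm mean}(d)\ge\mathcal L_L^*(d)+\frac cL .$$

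*(b) Expectile networks satisfy*
$$\limsup_{d\to\infty}\mathcal L_L^\tau(d)\le\mathcal L^*_{\lfloor cL\rfloor}+Ce^{-cL}.$$

*(c) Write $B=\beta B_0$. For each $B_0$ and each choice of class laws, for Lebesgue-almost every $\beta$,*
$$\limsup_{d\to\infty}\mathcal L_L^\tau(d)\le\mathcal L_\infty^*+Ce^{-cL},\qquad \liminf_{d\to\infty}\mathcal L_L^{\rm mean}(d)\ge\mathcal L_\infty^*+\frac cL .$$

The proof is in Section S3.

In the setting of (c), excess risk $\varepsilon$ requires $\Omega(1/\varepsilon)$ mean layers. With an expectile in the first layer, $O(\log(1/\varepsilon))$ layers suffice. The mixing strength may lie on either side of the Kesten–Stigum threshold. The separation is one of depth alone, since the proof also shows that mean networks reach $\mathcal L_\infty^*$ as $L\to\infty$.

The mechanism is geometric. To first order, the two expectile channels average the points $\psi(X_v)$ of a bent curve in the plane. Projecting a noisy estimate onto this curve removes a fixed fraction of its error, and the gain can be repeated every two layers. For the mean, the curve is a straight line that already contains the noise, so projection removes nothing.

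## 4 Conclusion

We have measured the benefit of expectile aggregation in layers of mean aggregation on a regular tree. Under fixed mixing, with bounded densities and variances, the worst-case cost is $\Theta((\delta\log d)^{-1/2})$ in the stated range of $\delta$. Under weak mixing of almost every strength, with distinct Gaussian classes of unequal scales, an initial expectile layer gives an exponential saving in depth. The advantage found by Zhu and Lan for one neighborhood therefore persists against deep GCNs of unlimited width.

Two questions remain. First, Proposition 1 does not control width or optimization, and it would be useful to know whether trained networks with smoothed expectiles attain these rates. Second, our lower bounds use the tree structure of the whole receptive field. On graphs with many short cycles, the cost of undoing a mean aggregation may be different.

# Supplementary Material

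Constants $c,C>0$ may change from line to line. They depend only on the fixed parameters of the statement being proved. Except in Section S1, $d$ is taken sufficiently large.

## S1 Auxiliary Results

### S1.1 Proof of Proposition 1

Every network (2) is covered by Definition 1, so we need only approximate the Bayes predictor.

The marks $s_v$ are almost surely distinct. Indeed, for $v\ne v'$ some node lies in $\mathcal N(v)\setminus\mathcal N(v')$. Its feature has a conditional density, and $s_v$ is strictly increasing in that feature.

Put $c_1(v)=s_v$, and let $c_{l+1}(v)$ be the multiset of the $c_l(u)$ with $u\in\mathcal N(v)$. The averages of all monomials of degree at most $d$ determine a multiset of $d$ vectors (see Maron et al., 2019, Proposition 1). Hence, with polynomial maps $\phi_l$, the $l$-th aggregate at $v$ determines $c_l(v)$.

The collection $c_3(v)$ consists of $d$ sets of marks. The mark of $v$ lies in all of them, the mark of each neighbor in exactly two, and every other mark in one. Thus $c_3(v)$ determines the marked ball of radius two around $v$. Now $c_L(o)$ contains $c_3(v)$ for all $|v|\le L-3$. Gluing these balls along their marks recovers the marked ball of radius $L-1$ up to rooted isomorphism.

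The posterior of $Y_o$ is invariant under such isomorphisms, so it is a Borel function of the last aggregate. Mix it with a small multiple of the uniform distribution, and approximate its logarithm in probability by a bounded continuous function. Finally, approximate this function and the polynomials by ReLU networks, uniformly on compact sets carrying most of the probability.

This proves the claim for misclassification. For cross-entropy, fix the first $L-1$ ReLU maps chosen in this way. The last aggregate is then integrable whenever $X$ is. In general, the universal approximation theorem in $L^1$ holds for any finite measure with the bounded activation $\mathrm{ReLU}(x)-\mathrm{ReLU}(x-1)$ (Hornik, 1991). We may therefore approximate the final logits in $L^1$. Cross-entropy is Lipschitz in the logits, which completes the proof. ∎

### S1.2 Perturbations Invisible to the Mean

**Lemma S1.** *Let $1\le L\le\sqrt d$. Divide the nodes with $|u|\le L$ into ordinary and special nodes. Suppose that every $u$ with $|u|<L$ has at least $(1-\frac1{2L})d$ ordinary children. Then for each special node $v$ there is a vector $f$ with $f(v)=1$, vanishing at all other special nodes, such that*
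$$\sum_{u'\in\mathcal N(u)}f(u')=0\quad(|u|<L),\qquad \|f\|_2^2\le60L.$$

*Proof.* Set the prescribed values on the special nodes, and set $f(o)=0$ unless $v=o$. Visit the nodes $u$ with $|u|<L$ in order of increasing depth. Give the ordinary children of $u$ the common value that makes the sum over $\mathcal N(u)$ vanish.

Let $a_k^2=\sum_{|u|=k}f(u)^2$. Then $a_k=0$ for $k<|v|$, and $a_{|v|}^2\le2$. Suppose $|u|=k\ge|v|$ and $u$ has $n_u$ ordinary children. These children contribute $(f(u)+f(\text{parent of }u))^2/n_u$ to $a_{k+1}^2$, with the parent term omitted at the root. The triangle inequality gives
$$a_{k+1}\le\frac{\sqrt d\,a_{k-1}+a_k}{\sqrt{(1-\frac1{2L})d}}\le\frac{1+d^{-1/2}}{\sqrt{1-\frac1{2L}}}\max(a_{k-1},a_k).$$
The $L$-th power of the last factor is at most $e\sqrt2$. Hence $\|f\|_2^2\le4e^2(L+1)\le60L$. ∎

## S2 Proof of Theorem 1

Write $\hat g(t)=\int e^{\mathrm itx}g(x)\,dx$ and $r_y=r_\tau(F_y)$. In parts (a) and (c), translate the features so that $\mathbb EX=0$. All class second moments are then at most $KM$, and (1) gives $|r_y|\le C$.

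### S2.1 Proof of Part (a)

Given $Y_o=y$, the $d-1$ neighbor scores $\rho_\tau(X_u-r_y)$ are independent and centered. They and the root's own score have bounded second moments. Applying (1) to the empirical distribution gives
$$\mathbb E[(\widehat r_{\tau,o}-r_y)^2\mid Y_o=y]\le C/d.$$
An error requires $|\widehat r_{\tau,o}-r_y|\ge\delta/2$, so Chebyshev's inequality proves (a). ∎

### S2.2 Proof of Part (b)

**Step 1: the feature family.** Choose a nonzero, real, even Schwartz function $w$ with $|w|\le\frac14$, whose Fourier transform is nonpositive and supported in $1\le|t|\le2$. Then $\int w=\int xw=0$.

The function $A(s)=\int|x-s|w(x)\,dx$ is continuous, and it is bounded because $\int w=0$. The identity $|x|=\pi^{-1}\int(1-\cos tx)t^{-2}dt$ gives
$$A(0)=-\frac1\pi\int\frac{\hat w(t)}{t^2}\,dt>0.$$

For a small constant $c_0$, put
$$\Omega=c_0\delta^{-1/2},\qquad w_\Omega(x)=w(\Omega x),\qquad \alpha=\int|w_\Omega|=\frac{\|w\|_1}\Omega.$$
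Note that $\Omega\ge c_0\log d\to\infty$. Let $\varphi$ be the standard normal density and $a_b=(2b-K-1)/(K-1)\in[-1,1]$. Define
$$\bar g=(1-\alpha)\varphi(\cdot-\mu)+|w_\Omega|,\qquad g_b=\bar g+a_bw_\Omega.\tag{S1}$$
Choose $\mu$ so that $\bar g$ has $\tau$-expectile zero. Such a $\mu$ exists and is bounded, since $\int\rho_\tau\bar g$ is bounded at $\mu=0$ and increases in $\mu$ with slope bounded below. The $g_b$ are probability densities bounded by $1$, and $\operatorname{Var}(X)\to1$.

The law $F_y$ has density $\bar g+\lambda a_yw_\Omega$. Its expectile therefore satisfies
$$\int\rho_\tau(x-r_y)\bar g(x)\,dx=-\lambda a_y(\tau-\tfrac12)\Omega^{-2}A(\Omega r_y).$$
By (1), $r_y=O(\Omega^{-2})$, so $A(\Omega r_y)\to A(0)$. The left side is $1$-Lipschitz in $r_y$. Hence $|r_y-r_{y'}|\ge c\Omega^{-2}$ for $y\ne y'$, with $c$ independent of $c_0$. For small $c_0$, the family belongs to $\mathcal G(\delta)$.

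**Step 2: ordinary and special nodes.** By monotonicity in depth, it suffices to take $L=\lfloor c_1L_*\rfloor$ for a small constant $c_1$. Condition on all labels.

By (S1), the features can be generated as follows. Each node is independently special with probability $\alpha$. An ordinary node receives $\mu+Z_u$, with $Z_u$ standard normal. A special node of class $b$ receives the density
$$\nu_b=(|w_\Omega|+a_bw_\Omega)/\alpha.$$

We have $\alpha L\to0$ and $L\le d^{1/4}$. By a Chernoff bound, the hypothesis of Lemma S1 fails with probability at most $d^{L+1}e^{-cd/L}\le1/(2d)$. Condition on a set of special nodes for which it holds.

**Step 3: removing the labels.** We replace the densities at the special nodes, one at a time, by $\nu_0=|w_\Omega|/\alpha$.

Consider the replacement at $v$. Let $f$ be given by Lemma S1, and let $f'=f-\mathbf 1_v$. This vector is nonzero and supported on ordinary nodes. Decompose their Gaussian vector as
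$$Z=Z^\perp+\zeta f'/\|f'\|_2,$$
where $\zeta$ is standard normal and independent of $Z^\perp$.

The vectors $f'$ and $-\mathbf 1_v$ have the same neighborhood sums at all $|u|<L$. Thus $(S_u)_{|u|<L}$ is a function of $X_v-\zeta/\|f'\|_2$, of $Z^\perp$, and of the other special features. These three objects are independent.

Let $\varphi_s$ be the $N(0,s^2)$ density, and put $s=1/\|f'\|_2\ge(60L)^{-1/2}$. The replacement changes the law of the observations in total variation by at most
$$\alpha^{-1}\|w_\Omega*\varphi_s\|_1=\frac{\|w*\varphi_{\Omega s}\|_1}{\|w\|_1}\le Ce^{-\Omega^2s^2/4}\le Ce^{-\Omega^2/(240L)}.$$
The first inequality follows from $\|p\|_1\le C(\|\hat p\|_2+\|\hat p'\|_2)$ and the support of $\hat w$.

There are at most $d^{L+1}$ replacements, and $\Omega^2/L\ge(c_0/c_1)^2L\log d$. For small $c_1$, their total effect is at most $1/(2d)$. After all replacements, the features do not depend on the labels.

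Consequently, for every labeling, the observations are within total variation $1/d$ of one fixed law. No classifier has accuracy above $1/K+1/d$. ∎

### S2.3 Proof of Part (c)

Put $m=\lceil L_*\rceil$. In Steps 1–3, fix classes $y\ne y'$ and write $\Delta z=z_y-z_{y'}$ for any vector indexed by classes. Assumption 1 gives $\Delta(Hz)=\lambda\Delta z$.

**Step 1: a separating frequency.** We show that
$$|\Delta\hat g(\omega)|\ge d^{-2}\quad\text{for some }|\omega|\le C\delta^{-1/2}.\tag{S2}$$
Since $F_y-F_{y'}=\lambda(G_y-G_{y'})$, inequality (1) gives
$$\Big|\int\rho_\tau(x-r_{y'})\Delta g(x)\,dx\Big|\ge c\delta.$$

Let $\kappa$ be the probability density proportional to $(\sin(x/4)/x)^4$, and let $\kappa_\Omega(x)=\Omega\kappa(\Omega x)$. This density is even, has variance $C/\Omega^2$, and has Fourier transform supported in $[-\Omega,\Omega]$.

For a symmetric random variable $U$, the function $\mathbb E|z+U|-|z|$ is nonnegative with integral $\mathbb EU^2$. Hence $\|\rho_\tau*\kappa_\Omega-\rho_\tau\|_1\le C/\Omega^2$. Take $\Omega=C\delta^{-1/2}$ with $C$ large, and put $p=\Delta g*\kappa_\Omega$. Since $|\Delta g|\le M$,
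$$\Big|\int\rho_\tau(x-r_{y'})p(x)\,dx\Big|\ge c\delta/2 .$$
We have $\int x^2|p|\le C$, so for large $C'$ the region $|x|>C'/\delta$ contributes at most $c\delta/4$. It follows that $\|p\|_\infty\ge c\delta^3$. Fourier inversion now gives $\sup_{|\omega|\le\Omega}|\Delta\hat g(\omega)|\ge c\delta^{7/2}\ge d^{-2}$, proving (S2).

For this frequency,
$$\omega^2\le Cm^2\log d,\qquad \omega^2\le C\sqrt d.\tag{S3}$$

**Step 2: recovering a feature with controlled attenuation.** Fix $v\ne o$. Let $U_k$ be the sum of the features in generation $k$ below $v$, so that $U_0=X_v$. For $k\ge1$, summing $S_u$ over generation $k$ gives $nU_{k-1}+U_k+U_{k+1}$. Therefore $\sum_kf_kU_k$ is observable whenever $n+z+z^2$ divides $\sum_kf_kz^k$.

Let $z_0=\sqrt n\,e^{\mathrm i\vartheta}$ be a root of $n+z+z^2$, so that $\cos\vartheta=-1/(2\sqrt n)$. For $j=2,\dots,m+1$, choose real $c_{2j},c_{2j+1}$ such that
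$$c_{2j}z_0^{2j}+c_{2j+1}z_0^{2j+1}=-\frac1{m(1-n\lambda/z_0)}.$$
Set all other $c_k$ to zero, and put $f_k=c_k-n\lambda c_{k+1}$. Since $|\sin\vartheta|\ge\frac12$ and $|1-n\lambda/z_0|\ge c\sqrt n$,
$$|c_k|\le\frac{Cn^{-(k+1)/2}}m,\qquad |f_k|\le\frac{Cn^{-k/2}}m.\tag{S4}$$
The $f_k$ vanish outside $3\le k\le2m+3$.

The real polynomial
$$1+\sum_kf_kz^k=1+(1-n\lambda/z)\sum_kc_kz^k$$
vanishes at $z_0$, and hence at $\bar z_0$. Thus
$$T_v=X_v+N_v,\qquad N_v=\sum_kf_kU_k,$$
is a linear function of the $S_u$ in generations $1,\dots,2m+2$ below $v$.

Let $\Xi_b=\mathbb E[e^{\mathrm i\omega N_v}\mid Y_v=b]$. We claim that
$$|\Xi_b|\ge e^{-C\omega^2/m}\ge d^{-Cm}.\tag{S5}$$
Let $\mu_b$ be the mean of $G_b$. Centering gives $H\mu=\lambda\mu$. For $u$ in generation $k\ge1$ with parent $u'$, put
$$D_u=f_k(X_u-\mu_{Y_u})+c_k(\mu_{Y_u}-\lambda\mu_{Y_{u'}}).$$
The identity $f_k=c_k-n\lambda c_{k+1}$ shows that $N_v=\sum_uD_u$. Given $Y_{u'}$, the variable $D_u$ is centered, with second moment at most $Cn^{-k}/m^2$.

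For a node of class $b$ in generation $k$, let $\Xi_b^{(k)}$ be the characteristic function at $\omega$ of the sum of $D_u$ over its strict descendants. Then $\Xi^{(0)}=\Xi$, $\Xi^{(2m+3)}=\mathbf 1$, and
$$\Xi_b^{(k-1)}=\Big(\mathbb E\big[e^{\mathrm i\omega D_u}\Xi_{Y_u}^{(k)}\mid Y_{u'}=b\big]\Big)^n .$$
Put $\epsilon_k=\max_b|\Xi_b^{(k)}-1|$. The base of this power has modulus at most one and lies within $C\omega^2n^{-k}/m^2+\epsilon_k$ of $1$. Therefore
$$\epsilon_{k-1}\le n\big(C\omega^2n^{-k}/m^2+\epsilon_k\big).$$
Summing over the at most $2m+3$ generations gives $\epsilon_1\le C\omega^2/(mn)$. For $k=1$, the base thus lies within $C\omega^2/(mn)\le\frac12$ of $1$. Taking its $n$-th power and using (S3) proves (S5).

**Step 3: a weak test between the two classes.** We find a statistic $Q_v^{yy'}\in[-1,1]$, based on the $S_u$ in generations $1,\dots,2m+2$ below $v$, such that
$$\big|\mathbb E[Q_v^{yy'}\mid Y_v=y]-\mathbb E[Q_v^{yy'}\mid Y_v=y']\big|\ge d^{-Cm}.\tag{S6}$$
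Let $\eta=\sup_{|t|\le1/d}|\Delta\hat g(t)|$, and let $A_0\ge2$ be a large constant.

*Case 1: $\eta\le d^{-A_0m}$.* Define $\Phi^{(2m+4)}=\mathbf 1$ and
$$\Phi_b^{(k)}=\hat g_b(\omega f_k)\,(H\Phi^{(k+1)})_b^n.$$
Conditioning generation by generation gives $\Phi^{(0)}=\Xi$. By (S3) and (S4), $|\omega f_k|\le1/d$ for every $k$. All factors have modulus at most one, so
$$|\Delta\Phi^{(k)}|\le\eta+n|\Delta\Phi^{(k+1)}|.$$
Hence $|\Delta\Xi|\le d^{2m+4}\eta$.

Given $Y_v=b$, the variable $e^{\mathrm i\omega T_v}$ has mean $\hat g_b(\omega)\Xi_b$. By (S2) and (S5), its means for $y$ and $y'$ differ by at least
$$d^{-2-Cm}-d^{2m+4-A_0m}.$$
For large $A_0$, its real or imaginary part satisfies (S6).

*Case 2: $\eta>d^{-A_0m}$.* By continuity, choose $|t|\le1/d$ with $|\Delta\hat g(t)|=d^{-A_0m}\le d^{-2}$. Evaluate all transforms at $t$. For a child $u$ of $v$,
$$\theta_b:=\mathbb E[e^{\mathrm itS_u}\mid Y_v=b]=\hat g_b\,(H\zeta)_b,\qquad \zeta_b=\hat g_b\,(H\hat g)_b^n .$$
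Bounded variances give $|\hat g_b|,|(H\hat g)_b|\ge1-Cd^{-2}$. Since $\Delta(H\hat g)=\lambda\Delta\hat g=O(d^{-2})$,
$$\big|(H\hat g)_y^n-(H\hat g)_{y'}^n\big|=(1+o(1))\,n|\lambda|\,|\Delta\hat g|.$$
Each of the two remaining factors $\hat g_b$ changes a difference by at most $|\Delta\hat g|$. Thus $|\Delta\theta|=(1+o(1))n\lambda^2|\Delta\hat g|$. The real or imaginary part of $e^{\mathrm itS_u}$ satisfies (S6).

**Step 4: amplification.** Fix $y$. At a node $v\ne o$, choose distinct children $u(y')$ for $y'\ne y$, and form
$$Q_v^y=\prod_{y'\ne y}\Big(Q^{yy'}_{u(y')}-\mathbb E\big[Q^{yy'}_{u(y')}\mid Y_v=y'\big]\Big).$$
The factors are independent given $Y_v$. By (S6) and $\Delta(Hz)=\lambda\Delta z$,
$$|Q_v^y|\le2^K,\qquad \mathbb E[Q_v^y\mid Y_v=b]=q_y\mathbf 1\{b=y\},\qquad |q_y|\ge d^{-Cm}.$$

Let $\bar Q^y$ be the average of $Q_v^y/q_y$ over $|v|=k$. Let $\pi_j$ be the fraction of nodes at depth $j$ with label $y$. Given the labels to depth $k$, the variable $\bar Q^y$ has mean $\pi_k$ and variance at most $4^Kq_y^{-2}n^{-k}$. Moreover,
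$$\pi_j-\tfrac1K-\lambda(\pi_{j-1}-\tfrac1K)$$
is a martingale difference with variance at most $n^{-j}$.

It follows that, given $Y_o$, the statistic $\lambda^{-k}(\bar Q^y-\frac1K)$ has mean $\mathbf 1\{Y_o=y\}-\frac1K$ and variance at most
$$\sum_{j\ge1}(n\lambda^2)^{-j}+4^Kq_y^{-2}(n\lambda^2)^{-k}.$$
This is at most $C/d$ when $k$ is a sufficiently large multiple of $m$. By Chebyshev's inequality, selecting the class with the largest statistic has error at most $C/d$. The depth used is at most $k+2m+4\le CL_*$. ∎

## S3 Proof of Theorem 2

### S3.1 The Averaging Operator and the Bayes Recursion

Let $F=F_d$ be a vector-valued function of the labels and features in the subtree of a node, with the same function used at every nonroot node. Put
$$\|F\|=(\mathbb E|F|^2)^{1/2},\qquad m_F=(\mathbb E[F\mid Y=b])_{b\le K},$$
$$(\mathcal AF)_v=\frac1{\sqrt d}\sum_{u\text{ child of }v}(F_u-\mathbb EF).$$
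Write $F\approx F'$ if $\|F-F'\|\to0$ as $d\to\infty$. Call $F$ *regular* if the variables $|F_d|^2$ are uniformly integrable.

**Lemma S2.**

*(i) We have $\|\mathcal AF\|\le C\|F\|$. If $F$ is regular, then so is $\mathcal AF$, and $m_{\mathcal AF}=Bm_F/K+o(1)$.*

*(ii) If $m_F=m_{F'}=0$, then $m_{\mathcal AF}=0$ and $\mathbb E\langle\mathcal AF,\mathcal AF'\rangle=\frac nd\,\mathbb E\langle F,F'\rangle$.*

*(iii) Suppose that $F$ is regular, $m_F\to m$, and $\operatorname{Cov}(F)\to\Sigma$. Then, given $(Y,X)$, the variable $\mathcal AF$ converges in law to $N((Bm)_Y/K,\Sigma)$.*

*Proof.* Given $(Y_v,X_v)$, the child subtrees are independent. Each has density $1+B_{Y_vY_u}/\sqrt d$ with respect to its unconditional law. Hence $\mathcal AF$ has conditional mean $\frac nd(Bm_F)_{Y_v}/K$ and conditional covariance $\operatorname{Cov}(F)+O(d^{-1/2}\|F\|^2)$. This gives the two formulas in (i).

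For regularity, split $F$ into a bounded part and a part of uniformly small norm. The image of the bounded part has bounded fourth moment.

In (ii), cross terms between children vanish, and each child has the unconditional law. Part (iii) is Lindeberg's theorem. ∎

Parts (i) and (iii) hold equally at the root, which has one more child.

Let $P_k$ be the posterior vector of $Y_v$ given the features in generations $0,\dots,k$ of its subtree. Write $g=(g_1,\dots,g_K)$ and apply logarithms entrywise. Bayes' rule gives $P_0=\operatorname{softmax}(\log g(X))$ and
$$P_{k+1}=\operatorname{softmax}(\log g(X)+\Lambda_k),\qquad \Lambda_k=\sum_{u\text{ child of }v}\log\Big(\mathbf 1+\frac{BP_{k,u}}{\sqrt d}\Big).\tag{S7}$$
Since $B\,\mathbb EP_k=0$, Taylor expansion shows that $\Lambda_k-B\mathcal AP_k$ is bounded by a constant. In particular, $\|\Lambda_k\|\le C$ uniformly in $k$ and $d$. Applying the law of large numbers to the quadratic term gives
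$$\Lambda_k\approx B\mathcal AP_k-\gamma_k,\qquad \gamma_k=\tfrac12\operatorname{diag}\big(B\,\mathbb E[P_kP_k^\top]B\big).\tag{S8}$$

For $J\succeq0$, let $P^J$ be the posterior of $Y$ given $X$ and
$$W_J=Je_Y+J^{1/2}Z,$$
where $e_Y$ is the coordinate vector of $Y$ and $Z$ is an independent standard Gaussian vector.

We have $\mathbb E[P_k\mathbf 1\{Y=b\}]=\mathbb E[P_kP_k(b)]$. Lemma S2(iii), (S8), and induction therefore show that $(Y,P_k)$ converges in law to $(Y,P^{J_k})$, where
$$J_0=0,\qquad J_{k+1}=B\,\mathbb E[P^{J_k}(P^{J_k})^\top]B.\tag{S9}$$
Thus $\mathcal L_k^*$ exists and equals the conditional entropy of $Y$ given $(X,W_{J_k})$. The limit is the same at the root and at other nodes.

### S3.2 Proof of Part (a)

Let $\mathbf X$ collect the features with $|v|\le L$. Let $P(\mathbf X)$ be the posterior of $Y_o$ given $\mathbf X$, and let $Q(\mathbf X)$ be its posterior given $(S_v)_{|v|<L}$. By Pinsker's inequality,
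$$\mathcal L_L^{\rm mean}(d)-\mathcal L_L^*(d)=\mathbb E\,\mathrm{KL}(P\,\|\,Q)\ge\tfrac12\mathbb E|P-Q|^2.\tag{S10}$$

Apply Lemma S1 with $o$ as the only special node. Put $\eta=(60L)^{-1/2}$ and $\mathbf X'=\mathbf X+\eta f$. Then $Q(\mathbf X')=Q(\mathbf X)$.

Given the labels, the density of the law of $\mathbf X'$ with respect to that of $\mathbf X$ has second moment at most $\exp(1/\min_b\sigma_b^2)$. By Cauchy–Schwarz, every Borel set $E$ satisfies
$$\Pr(\mathbf X'\in E)\le C\Pr(\mathbf X\in E)^{1/2}.\tag{S11}$$

Choose classes $a,b$ with $\sigma_a\ne\sigma_b$. By (S7), passing from $\mathbf X$ to $\mathbf X'$ changes $\log(P_a/P_b)$ by
$$\eta(\sigma_b^{-2}-\sigma_a^{-2})(X_o-V),$$
where $V$ depends only on the features at the other nodes.

Given those features and $Y_o$, the variable $X_o$ has law $G_{Y_o}$. The event $\{|X_o|\le3,\ |X_o-V|\ge1\}$ therefore has conditional probability at least $c$. Also, $|\Lambda_{L-1}|\le C$ with probability at least $\frac12$, and $\Lambda_{L-1}$ does not involve $X_o$. On the intersection of these events, all entries of $P(\mathbf X)$ are bounded below and the log-ratio changes by at least $c\eta$. Hence, for some $c_2>0$,
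$$\Pr\big(|P(\mathbf X')-P(\mathbf X)|\ge2c_2\eta\big)\ge c.$$

On this event, $\mathbf X$ or $\mathbf X'$ belongs to $E=\{|P-Q|\ge c_2\eta\}$. By (S11), $\Pr(\mathbf X\in E)\ge c$. Substitution in (S10) proves (a). ∎

### S3.3 Proof of Part (b)

Discard one child subtree of the root, so that all nodes can be treated alike.

Put $\tau_1=\tau$ and $\tau_2=1-\tau$. Let $t_j$ be the $\tau_j$-expectile of $X$, and define
$$\psi_j(x)=\frac{\rho_{\tau_j}(x-t_j)}{\mathbb E\rho_{\tau_j}'(X-t_j)},\qquad \psi=(\psi_1,\psi_2),\qquad \Psi=\psi(X).$$
Each $\psi_j$ is a bi-Lipschitz bijection of $\mathbb R$, and $\mathbb E\Psi=0$.

A *depth-$h$ statistic* at $v$ is a function of the expectile aggregates in generations $1,\dots,h-1$ below $v$. It depends only on the subtree of $v$. If $T$ has depth $h$, then $\mathcal AT$ has depth $h+1$.

**Lemma S3.** *There is a depth-two statistic $D\approx\Psi+\mathcal A^2\Psi$. Consequently, a depth-$h$ estimator $T$ of $\Psi$ with error $E=T-\Psi$ yields a depth-$(h+2)$ estimator $D-\mathcal A^2T$ with error $\approx-\mathcal A^2E$.*

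*Proof.* Treat one coordinate and omit its index. Let $\widehat r_u(x)$ be the expectile at $u$ when its parent's feature is replaced by $x$. Put $V_u(x)=\sqrt d(\widehat r_u(x)-t)$.

Let $\Gamma(r)$ be the average of $\rho(X_{u'}-r)$ over $\mathcal N(u)$, with the parent's feature set to zero. Its slopes are at most $-\min(\tau,1-\tau)$. They converge uniformly in probability to the continuous function $-\mathbb E\rho'(X-r)$, by uniform convergence of the empirical distribution function. Also, $\widehat r_u(x)\to t$ in probability, by (1).

The two estimating equations give
$$V_u(0)=\frac{\sqrt d\,\Gamma(t)}{\bar c},\qquad \sqrt d\,\big(V_u(x)-V_u(0)\big)=\frac{\rho(x-\widehat r_u(x))-\rho(-\widehat r_u(x))}{\bar c'}.$$
Here $\bar c$ and $\bar c'$ are averages of $-\Gamma'$ over intervals shrinking to $t$. They are bounded below and converge in probability to $\mathbb E\rho'(X-t)$.

Since $\mathcal A\Psi$ is regular, the first identity gives $V(0)\approx\mathcal A\Psi$. The second expression is bounded by $C|x|$ and converges in probability to $\psi(x)-\psi(0)$. Define
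$$D_v=\psi(0)+\frac1{\sqrt d}\sum_{u\text{ child of }v}\big(V_u(X_v)-\mathbb EV(0)\big).$$
Dominated convergence and Lemma S2(i) give $D\approx\Psi+\mathcal AV(0)\approx\Psi+\mathcal A^2\Psi$. ∎

Call an estimator *$s$-accurate* if its error $E$ is regular, $m_E\to0$, and $\limsup_d\|E\|\le s$.

**Step 1: reaching a small error.** We show that for each $s>0$, some finite depth admits an $s$-accurate estimator.

Start from $T=0$, iterate Lemma S3, and take affine combinations. For every polynomial $p$ with $p(1)=1$, this gives an estimator with error $\approx-p(-\mathcal A^2)\Psi$. Let
$$\chi(z)=\frac{\det(zI+B^2/K^2)}{\det(I+B^2/K^2)}.$$
Then $\chi(1)=1$ and $\chi(-B^2/K^2)=0$. By Lemma S2(i), the class means of $-\chi(-\mathcal A^2)\Psi$ tend to zero. Subtracting them gives a regular $E_0\approx-\chi(-\mathcal A^2)\Psi$ with $m_{E_0}=0$.

The variable $E_0$ depends only on generations $0,\dots,2K$. For $j>2K$, the variable $\mathcal A^jE_0$ has conditional mean zero given those generations. By Lemma S2(ii), $\mathcal A^iE_0$ and $\mathcal A^jE_0$ are orthogonal when $|i-j|>2K$, and each has norm at most $\|E_0\|$. Therefore
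$$\Big\|\frac1l\sum_{j<l}(-\mathcal A^2)^jE_0\Big\|^2\le\frac{2K+1}l\|E_0\|^2 .$$
Take $p(z)=\chi(z)\,l^{-1}\sum_{j<l}z^j$ with $l$ large.

**Step 2: geometric improvement.** We show that there are $s_0>0$ and $\theta<1$ such that, for $s\le s_0$, two more layers turn an $s$-accurate estimator into a $\theta s$-accurate one.

Apply Lemma S3 to obtain $T'=\Psi+N_d$. By Lemma S2, $N_d$ is regular. Moreover, every subsequence has a further subsequence along which $(Y,X,N_d)$ converges in law to $(Y,X,N)$. Here $N$ is centered Gaussian, independent of $(Y,X)$, and $\mathbb E|N|^2\le s^2$. It suffices to prove bounds that are uniform over these limits.

The curve $\psi(\mathbb R)$ consists of three linear pieces. Let $\Pi_x$ be the orthogonal projection onto its tangent direction at $\psi(x)$. The slopes of $(\rho_{\tau_1},\rho_{\tau_2})$ on the two unbounded pieces are $(\tau,1-\tau)$ and $(1-\tau,\tau)$. Since $\tau\ne\frac12$, these pieces are not parallel. Both have positive probability, so
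$$\theta_0^2:=\|\mathbb E\Pi_X\|_{\rm op}<1.$$

Let $T''$ be a measurably chosen nearest point of the curve to $T'$. Then $|T''-\Psi|\le2|N_d|$. Because $\psi$ is bi-Lipschitz, $T''$ lies in the interior of the same piece as $\Psi$ unless $\min_j|X-t_j|\le C|N_d|$. Thus
$$T''-\Psi=\Pi_XN_d+W_d,\qquad |W_d|\le3|N_d|\,\mathbf 1\big\{\min_j|X-t_j|\le C|N_d|\big\}.$$
The density of $X$ is bounded. Independence in the limit and uniform integrability give
$$\limsup_d\|W_d\|^2\le C\,\mathbb E|N|^3\le Cs^3,\qquad \limsup_d\|\Pi_XN_d\|\le\theta_0s,$$
and $m_{\Pi_XN_d}\to0$. The class means of $T''-\Psi$ are therefore at most $Cs^{3/2}+o(1)$.

It remains to remove these means. Distinct Gaussian laws are linearly independent. We can thus choose bounded Lipschitz functions $k_1,\dots,k_K$ on $\mathbb R^2$ with
$$\mathbb E[k_a(\Psi)\mid Y=b]=\mathbf 1\{a=b\}.$$
The matrix $\mathbb E[k_a(T')\mid Y=b]$ equals $I+O(s)+o(1)$, and has a bounded inverse for small $s$. Subtracting $\sum_a\alpha_ak_a(T')$ from $T''$, with deterministic coefficients $|\alpha_a|\le Cs^{3/2}+o(1)$, makes every class mean of the error zero.

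The resulting estimator is $(\theta_0s+Cs^{3/2})$-accurate. This proves the claim with $\theta=(1+\theta_0)/2$.

Combine Steps 1 and 2, and apply $\psi_1^{-1}$ to the first coordinate. We obtain depth-$h$ statistics $\widetilde X$ with
$$\limsup_d\|\widetilde X-X\|\le Ce^{-ch}.\tag{S12}$$

**Step 3: running the Bayes recursion on the estimates.** Suppose that a depth-$h$ statistic satisfies $\limsup_d\|\widetilde X-X\|\le\epsilon$, where $0<\epsilon\le1$. Define
$$\widetilde P_0=\operatorname{softmax}(\log g(\widetilde X)),\qquad \widetilde P_{k+1}=\operatorname{softmax}\big(\log g(\widetilde X)+B\mathcal A\widetilde P_k-\gamma_k\big).$$
The statistic $\widetilde P_k$ has depth $h+k$.

The event $\{|X|\le\epsilon^{-1/2},\ |\widetilde X-X|\le1\}$ fails with probability at most $C\epsilon+o(1)$. On this event,
$$|\log g(\widetilde X)-\log g(X)|\le C\epsilon^{-1/2}|\widetilde X-X|.$$
Softmax is bounded and Lipschitz. By (S7), (S8), Lemma S2(i), and induction,
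$$\limsup_d\|\widetilde P_k-P_k\|\le C^{k+1}\epsilon^{1/2}.$$

Predict with $(1-q)\widetilde P_k+q\mathbf 1/K$, where $q=\epsilon^{1/4}/2$. Its expected cross-entropy exceeds that of $P_k$ by at most $2q+(K/q)\|\widetilde P_k-P_k\|$. Hence
$$\limsup_d\mathcal L^\tau_{h+k}(d)\le\mathcal L_k^*+C^{k+1}\epsilon^{1/4}.\tag{S13}$$
Use (S12) with $k=\lfloor c'L\rfloor$ and $h=L-k$, where $c'$ is small. This proves (b) for large $L$. Enlarging $C$ covers the remaining depths. ∎

Lemma S3 and Steps 1 and 3 remain valid at $\tau=\frac12$. Letting first $\epsilon\to0$ and then $k\to\infty$ in (S13) shows that
$$\lim_{L\to\infty}\limsup_{d\to\infty}\mathcal L_L^{\rm mean}(d)=\mathcal L_\infty^*,$$
as stated after Theorem 2.

### S3.4 Proof of Part (c)

The lower bound follows from (a). By (b), it remains to show that $\mathcal L_k^*-\mathcal L_\infty^*$ decays geometrically for almost every $\beta$.

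Put $b=\beta^2$. Recursion (S9) reads
$$J_{k+1}=b\,\mathcal F(J_k),\qquad \mathcal F(J)=B_0\,\mathbb E[P^J(P^J)^\top]B_0.$$
The map $\mathcal F$ is bounded and continuous. It is also increasing in the semidefinite order. Indeed, for $J'\succeq J$, observing $W_{J'}$ is equivalent to observing $W_J$ and a conditionally independent $W_{J'-J}$. Hence $P^J$ is a conditional expectation of $P^{J'}$.

It follows that $J_k$ increases to a fixed point $J(b)$, and that $J(b)$ is increasing in $b$. Each entry of $J(b)$ is a difference of monotone functions, so $J$ is differentiable at almost every $b>0$.

Fix such a $b$, with derivative $\dot J$. If $J(b)=0$, there is nothing to prove. Otherwise, restrict all matrices to the range of $J(b)$. This range contains the ranges of $J_k$ and of $J(b')$ for $b'\le b$.

Choose $a\in(0,1)$ with $a\dot J\preceq J(b)/(2b)$. For all sufficiently small $\epsilon>0$, differentiability gives
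$$J(b-(1-a)\epsilon)-J(b-\epsilon)=a\epsilon\dot J+o(\epsilon)\preceq\frac\epsilon bJ(b-\epsilon).$$
Consequently, $J_k\succeq J(b-\epsilon)$ implies
$$J_{k+1}\succeq b\,\mathcal F(J(b-\epsilon))=\frac b{b-\epsilon}J(b-\epsilon)\succeq J(b-(1-a)\epsilon).$$

For a fixed small $\epsilon$, the hypothesis holds at some $k_0$, because $J(b-\epsilon)\preceq(1-\epsilon/b)J(b)$ and $J_k\to J(b)$. Iterating, and using differentiability once more, gives
$$\|J(b)-J_k\|_{\rm op}\le C(1-a)^k.$$

Finally, $\mathcal L_k^*-\mathcal L_\infty^*$ is the information gained from the additional observation $W_{J(b)-J_k}$. By conditional independence, it is at most
$$I(Y;W_{J(b)-J_k})\le\tfrac12\|J(b)-J_k\|_{\rm op}\le C(1-a)^k.$$
This completes the proof. ∎
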